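\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\Hc}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Optimal Simultaneous Inference for the Zeros\\ of a Tangent Vector Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
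\begin{document}
\maketitle

\begin{abstract}
Vortices, saddles and equilibria are zeros of a tangent vector field. We
determine how strong such a feature must be before its existence can be
asserted from $n$ noisy observations on a closed manifold of dimension
$d\ge2$, with error control over a H\"older ball of any exponent $\beta>0$.
For a smooth field of fixed shape with nondegenerate zeros, the critical
amplitude is $(n\sqrt{\log n})^{-\beta/(2\beta+2)}$ on surfaces and
$n^{-\beta/(2\beta+d)}$ in higher dimensions. On a curve it is $n^{-1/2}$.
Above the critical amplitude, all zeros are certified at once by a tube that
may fail only on small connected sets. This tube is narrower than any uniformly
valid confidence tube, and on surfaces it is narrower than the pointwise
minimax rate. Below the critical amplitude, no method can certify more zeros
than the Poincar\'e--Hopf theorem guarantees without data. The lower bound
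cancels zeros along a hidden random curve. The same curve gives the sharp
threshold for detecting an undirected trail in a planar Gaussian lattice.
\end{abstract}

\section{Introduction}

A chart of a vector field is usually read through its zeros. For horizontal
wind on $S^2$, they are the centers of cyclones and anticyclones and the
saddles between them. For an orientation-dependent motion on $SO(3)$, they are
the equilibria. When the field is fitted to noisy measurements, some of its
zeros are artifacts, and one wants to say with confidence which are real.

We study this question in the model of \citet{cjh}. The data are $n$
independent pairs
\begin{equation}\label{model}
 X_i\in\M,\qquad Y_i=V(X_i)+\eta_i\in T_{X_i}\M,\qquad \E(\eta_i\mid X_i)=0,
\end{equation}
on a known closed manifold $\M$ of dimension $d\ge2$. Those authors calibrate a
simultaneous confidence tube for $V$. Topological degree turns any tube into a
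statement about zeros: if the fitted field exceeds the radius of the tube on
the boundary of a ball and has nonzero degree there, then $V$ vanishes inside.
A tube of fixed radius that is valid over a H\"older ball of exponent $\beta$
has radius at least of order $(\log n/n)^{\beta/(2\beta+d)}$ \citep{stone}, so
this argument needs a field at least that strong.

On a curve, the argument is very wasteful. Two broad averages of opposite signs
force a continuous function to vanish, so a sign change of amplitude
$n^{-1/2}$ can be certified with no smoothness bound. One might expect
averaging to do the same for a broad vortex. Our objective is to find the
weakest amplitude at which any method can certify a zero when $d\ge2$. The
answer is
\begin{equation}\label{rate}
 \eps_n=\begin{cases}
 (n\sqrt{\log n})^{-\beta/(2\beta+2)},&d=2,\\[2pt]
 n^{-\beta/(2\beta+d)},&d\ge3.
 \end{cases}
\end{equation}
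Thus the parametric rate is lost, and a rate-optimal confidence tube is within
a logarithmic factor of the best method even for a vortex that fills a
hemisphere. That factor can be removed. On surfaces, the logarithm moves from
the numerator to the denominator.

One-sided inference on qualitative features was formulated by \citet{donoho},
and its multiscale theory on the line is due to \citet{cm} and \citet{ds}. In
several dimensions, confidence statements about modes and persistent homology
commonly rest on a supremum-norm bound or concern a smoothed function
\citep{fasy,genovese}. For vector fields, \citet{fk} study zeros that survive
every perturbation of a given uniform size, and \citet{hs} measure the
robustness of indices computed on a grid. Inference for integral curves is
developed by \citet{ksc} and, on manifolds and away from stationary points, by
\citet{chm}. We know of no earlier detection boundary for the existence of a
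zero when $d\ge2$.

A second line of work concerns a path of elevated mean $\mu$ hidden in a
lattice of standard Gaussian variables. For directed planar paths of length $m$
with a known origin, \citet{achz} prove that detection is possible if
$\mu\sqrt{\log m}\to\infty$ and impossible if
$\mu\log m\sqrt{\log\log m}\to0$. Their lower bounds use the unpredictable
paths of \citet{bpp} and \citet{hm}. \citet{cz} extend the upper bound to an
unknown origin and to undirected paths by iterating a quadratic statistic, an
idea they trace to \citet{lacoin}. These are the closest results to ours,
because removing a zero requires changing the field along a path.

Two obstacles separate them from \eqref{rate}. First, the change must be
smooth, must create no new zero, and must be invisible to linear statistics. We
construct it by a randomized form of convex integration \citep{gromov}, using
the fact that every vector in $\R^d$ is an average over a connected set of
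nonzero vectors. This is the step that fails when $d=1$. Second, the known
planar bounds do not match, and the known test assumes that there is no signal
off the path. We give a new random curve that attains the threshold
$(\log m)^{-1/2}$, and a version of the iterated test that tolerates arbitrary
signal elsewhere and an unknown error law.

Section~\ref{sec:method} sets out the assumptions and the basic statistics, and
Section~\ref{sec:est} gives their properties. Section~\ref{sec:inf} constructs
the narrow tube and certifies zeros. Section~\ref{sec:opt} gives the matching
lower bound and the main result, Theorem~\ref{thm:main}. All proofs follow in
the supplementary material.

\section{Methodology}\label{sec:method}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without
boundary, $d\ge2$, and $\chi(\M)$ is its Euler characteristic. Fix finitely many
charts whose images contain $[-1,2]^d$ and whose open unit cubes $(0,1)^d$
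cover $\M$. Let $\norm V_\beta$ be the largest $C^{s,\beta-s}$ norm, on
$[-1,2]^d$, of a coordinate component of $V$, where $s=\lceil\beta\rceil-1$.
For fixed $\beta,L>0$, put
\[
 \Hc=\{V:\norm V_\beta\le L\}.
\]
We write $\norm\cdot_x$ for the Riemannian norm, $\norm\cdot_\infty$ for its
supremum over $\M$, and $\nu(V)$ for the number of zeros of $V$. A zero is
nondegenerate if the derivative of $V$ there is invertible; its index is the
sign of the determinant. The law of $(X,\eta)$ is fixed, and $\Pp_V$ is the law
of the sample. The letters $c,C$ denote positive constants that do not depend
on $n$ and may change between occurrences.

\begin{assumption}\label{a:design}
The design has a density $p$ with $0<p_{\min}\le p\le p_{\max}<\infty$.
\end{assumption}

\begin{assumption}\label{a:error}
For every $x\in\M$, unit $v\in T_x\M$ and $t\in\R$,
$\E(e^{t\inner v\eta}\mid X=x)\le e^{C_\eta^2t^2/2}$. The conditional covariance
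satisfies $\Sigma(x)\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.
\end{assumption}

These are the boundedness and tail conditions of \citet{cjh}, without
smoothness of $p$ or $\Sigma$. They are in force throughout. The procedure uses
$\beta$, $L$ and the constants above, and it does not estimate $p$ or $\Sigma$.

The first half of the sample gives a pilot fit. Let
$b\asymp n^{-1/(2\beta+2+d)}$ with $1/b$ an integer, and divide each unit cube
into cubes of side $b$. On each, fit a polynomial of degree $s+1$ to the
components of $Y$ by least squares. Combine the fits by a smooth partition of
unity that is subordinate to the doubled cubes and has $j$th derivatives
$O(b^{-j})$. Call the result $\wt V$.

The second half checks the pilot at a finer resolution. Let
$h\asymp\eps_n^{1/\beta}$ with $1/h$ an integer. Then
\begin{equation}\label{theta}
 nh^d\eps_n^2\asymp\theta_n,\qquad
 \theta_n=\begin{cases}(\log n)^{-1/2},&d=2,\\1,&d\ge3.\end{cases}
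\end{equation}
Work in one chart at a time, and divide its unit cube into \emph{cells} of side
$h$. Fix an integer $J$ and let $N=\lfloor c_*nh^d/J\rfloor$. For small $c_*$,
every cell contains at least $2JN$ observations with probability tending to
one.

In a cell $Q$, choose uniformly at random a component $j\le d$ and a monomial
$f$ of degree at most $s$ in the coordinates that rescale $Q$ to $[0,1]^d$.
Using two disjoint groups $I_1,I_2$ of $N$ observations in $Q$, taken in order
of index, define the \emph{cell sign}
\begin{equation}\label{sign}
 \xi_Q=\prod_{l=1}^2\operatorname{sign}
 \Bigl[\sum_{i\in I_l}f(X_i)\{Y_i-\wt V(X_i)\}_j\Bigr],
\end{equation}
with $\operatorname{sign}0=1$. Cells outside the unit cube receive independent
fair signs. Disjoint groups give $J$ independent repetitions of this array.

\section{Estimation theory}\label{sec:est}

The pilot need not be accurate over all of $\Hc$. Validity requires only that
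it be as smooth as $V$; accuracy is needed for power.

\begin{lemma}\label{lem:pilot}
There are $C_1<\infty$ and $0<\gamma<\beta/(2\beta+d)$ such that, for every
$L'<\infty$,
\[
 \inf_{V\in\Hc}\Pp_V(\norm{\wt V}_\beta\le C_1)\to1,\qquad
 \inf_{\norm V_{\beta+1}\le L'}
 \Pp_V(\norm{\wt V-V}_\infty\le n^{-\gamma}\eps_n)\to1.
\]
\end{lemma}

For a constant $C_0\ge1$, the tube of radius $C_0\eps_n$ about $\wt V$ has the
open \emph{exceptional set}
\[
 F_n=\{x\in\M:\norm{V(x)-\wt V(x)}_x>C_0\eps_n\}.
\]
The cell signs are biased on $F_n$ and never biased in the opposite direction.
Statements about signs are conditional on the first half of the sample and on
the cell memberships of the second, with all cell counts sufficient.

\begin{lemma}\label{lem:sign}
The cell signs are independent, with means $m_Q\ge0$. There is $c_1>0$, not
depending on $C_0$ or $J$, such that for large $C_0$ and large $n$:
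\begin{enumerate}
\item[(i)] if $V\in\Hc$, $\norm{\wt V}_\beta\le C_1$ and a cell $Q$ of the unit
cube meets $F_n$, then $m_Q\ge c_1\min\{1,C_0^2\theta_n/J\}$;
\item[(ii)] if $\norm{\wt V-V}_\infty\le n^{-\gamma}\eps_n$, then
$m_Q\le n^{-\gamma}$ for every $Q$.
\end{enumerate}
\end{lemma}

\section{Simultaneous inference}\label{sec:inf}

At radius $C_0\eps_n$ we cannot verify that $F_n$ is empty. We verify instead
that it contains no long curve, which is enough for a degree argument.

\subsection{Amplification along curves}

On a surface the bias in Lemma~\ref{lem:sign}(i) tends to zero. Following
\citet{cz}, we raise it with a quadratic form that rewards nearby pairs. We add
a linear term, which keeps the output bias nonnegative whatever the signal is
off the curve. Distances in this subsection are in the maximum norm.

\begin{lemma}\label{lem:amp}
There are absolute constants $\theta_0,c_0,\ell_0>0$ such that, for every
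integer $\ell\ge\ell_0$, some function
$g_\ell:\{-1,1\}^{\{1,\dots,\ell\}^2}\to[-1,1]$ has the following property. If
the $\xi_v$ are independent signs with means $m_v\ge0$, then
\[
 \E g_\ell(\xi)\ge\min\Bigl\{\theta_0,\
 \frac{c_0}{\ell\sqrt{\log\ell}}\sum_{u\ne v}\frac{m_um_v}{|u-v|}\Bigr\},
\]
and $\E g_\ell(\xi)=0$ when all $m_v$ vanish.
\end{lemma}

Replace each $\ell\times\ell$ block of signs by one sign with conditional mean
$g_\ell(\xi)$. A bias $\theta$ along a curve becomes a bias of order
$\theta^2\sqrt{\log\ell}$, so it doubles when $\log\ell$ is a large multiple of
$\theta^{-2}$. The available range of $\log\ell$ is of order $\log n$, which
explains the value of $\theta_n$.

\begin{proposition}\label{prop:box}
There is $\theta_*>0$ with the following property. For every $J$ one can choose
$C_0$ and a grid of \emph{boxes} of side $H\in[h,\sqrt h]$, and compute a
randomized sign for each box from the cell signs inside it, so that for large
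$n$:
\begin{enumerate}
\item[(i)] if $V\in\Hc$, $\norm{\wt V}_\beta\le C_1$ and $F_n$ contains a curve
in the unit cube of diameter at least $2H$, then every point of the curve is
within $2H$ of a box whose sign has mean at least $\theta_*$;
\item[(ii)] if $\norm{\wt V-V}_\infty\le n^{-\gamma}\eps_n$, every box sign has
mean at most $\theta_*/4$.
\end{enumerate}
\end{proposition}

\subsection{A narrow tube and certified zeros}

Put $q=\lceil\log n\rceil$ and $\delta_n=\sqrt h(\log n)^2$. A \emph{chain} is a
sequence of $q$ distinct boxes that meet the unit cube, with consecutive boxes
touching.

\begin{algo}[Simultaneous certification of zeros]\label{alg}\leavevmode
\begin{enumerate}
\item Compute $\wt V$ and, in each chart, $J$ repetitions of the box signs.
\item \emph{Flag} a box if its $J$ signs average at least $\theta_*/2$.
\emph{Mark} every box within $2H$ of a flagged box.
\item Let $\mathcal A_n$ be the event that all cell counts are sufficient and
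that, in every chart, every chain has fewer than $q/2$ marked boxes. If
$\mathcal A_n$ fails, report nothing.
\item Otherwise, consider concentric open coordinate balls $B\subset B'$ with
rational center and radii, with $\overline{B'}$ in an open unit cube and with
$\partial B'$ at geodesic distance more than $\delta_n$ from $B$. Report $B'$ if
$\norm{\wt V}>C_0\eps_n$ on $\overline{B'}\setminus B$ and $\wt V$ has nonzero
degree on $\partial B$.
\end{enumerate}
\end{algo}

\begin{theorem}[Narrow tube]\label{thm:tube}
For suitable constants $J$ and $C_0$, the following hold with probability
tending to one.
\begin{enumerate}
\item[(i)] Uniformly over $V\in\Hc$: if $\mathcal A_n$ occurs, then every
connected component of $F_n$ has diameter at most $\delta_n$, and every reported
ball contains a zero of $V$.
\item[(ii)] Uniformly over $\norm V_{\beta+1}\le L'$, for any $L'$: the event
$\mathcal A_n$ occurs, $F_n$ is empty, and every reported ball contains a zero.
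Moreover, $B'$ is reported for every pair $B\subset B'$ in Step~4 such that
$\norm V>(C_0+1)\eps_n$ on $\overline{B'}\setminus B$ and $V$ has nonzero degree
on $\partial B$.
\end{enumerate}
\end{theorem}

Both statements are simultaneous over locations and sizes. For twice
differentiable fields on $S^2$, the radius is of order
$n^{-1/3}(\log n)^{-1/6}$, against $n^{-1/3}(\log n)^{1/3}$ for the best
ordinary tube.

\section{Optimality}\label{sec:opt}

We now show that weaker zeros can be removed without a detectable change in the
data. There are two steps: removing them along a given thin set, and choosing
that set at random.

\subsection{Cancelling zeros along a string}

Let $\Omega\subset\M$ be open and connected. Let $V_0$ be a smooth field on
$\Omega$ with finitely many zeros, all nondegenerate, whose indices sum to
$\iota$. Fix any $z_0\in\Omega$. The diffeomorphisms of a connected manifold of
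dimension at least two act transitively on ordered tuples of distinct points.
Hence some chart maps an open subset of $\Omega$ onto $\R^d$ so that $z_0$ and
all the zeros belong to
\[
 P=\{0,10e_1,\dots,10ke_1\}
\]
for some $k\ge1$. In this chart, take a grid of cubes of side $h$, shifted so
that $P$ is at distance at least $h/(4k+4)$ from all faces. Write $S^r$ for the
open Euclidean $r$-neighborhood of $S$.

\begin{lemma}\label{lem:string}
Let $h$ be small, and let $S\supset P$ be a union of grid cubes that is
connected through faces and lies in a fixed ball. There is a random smooth field
$W$ on $\Omega$ such that, with constants independent of $h$ and $S$:
\begin{enumerate}
\item[(a)] $W=V_0$ outside $S^{Ch}$, and $|\partial^jW|\le C_jh^{-j}$ on
$S^{Ch}$ for all $j\ge0$;
\item[(b)] $W$ has no zero if $\iota=0$, and vanishes only at $z_0$ otherwise;
\item[(c)] $\E W(x)=V_0(x)$ outside the cube containing $z_0$;
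\item[(d)] the restrictions of $W$ to sets at mutual distance at least $Ch$ are
independent.
\end{enumerate}
\end{lemma}

This already shows that some smoothness bound is indispensable. Take $S$ along
a segment, fix $n$, and let $h\to0$. Then $W=V_0$ outside a set of volume
$O(h^{d-1})$, so the total variation distance between the two sampling laws
tends to zero.

\subsection{Random strings}

By property (c), the detectability of $W$ is governed by the overlap of two
independent strings.

\begin{proposition}\label{prop:curve}
Put $\omega_h=1/\log(1/h)$ if $d=2$ and $\omega_h=1$ if $d\ge3$. For small $h$
there is a random compact set $\Gamma$, contained in a fixed ball, such that
$\Gamma^{2h}$ is connected and contains $P$, and the following holds. For every
$R\ge1$ there are $\lambda,C>0$, independent of $h$, for which two independent
copies satisfy
\[
 \E\exp\bigl\{\lambda\,\omega_h\,h^{-d}
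 \Vol(\Gamma^{Rh}\cap\Gamma'^{\,Rh})\bigr\}\le C.
\]
\end{proposition}

The planar case is the delicate one. There are $T\asymp\log(1/h)$ dyadic scales.
A graph whose slope is bounded by adding the contributions of all scales can
bend by about $1/T$ at each. A curve that is free to rotate can bend by
$a\asymp T^{-1/2}$, because length grows with the sum of the squared angles, as
in \citet{jones}. Its direction then performs a random walk across scales. Two
copies overlap repeatedly only at scales where their directions agree to within
$a$. There are about $\sqrt T$ such scales, each contributing $1/a$, for a total
of order $T$.

\subsection{The detection boundary}

\begin{theorem}[Weak zeros can be hidden]\label{thm:lower}
Let the errors be conditionally Gaussian, and let $\Omega,V_0,\iota,z_0$ be as
above. There are $c,C>0$ such that the following holds for large $n$. If
$0<\eps\le c\eps_n$, $\norm V_\beta\le L/2$ and $V=\eps V_0$ on $\Omega$, then
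some prior $\Pi$ on $\Hc$ satisfies
\[
 d_{\rm TV}\Bigl(\Pp_V,\int\Pp_{V'}\dd\Pi(V')\Bigr)\le C\eps/\eps_n .
\]
Almost every $V'$ under $\Pi$ equals $V$ outside $\Omega$, has no zero in
$\Omega\setminus\{z_0\}$, and has no zero in $\Omega$ if $\iota=0$.
\end{theorem}

For a set $U\subset\M$, let $\Hc_U$ consist of the fields in $\Hc$ with no zero
in $U$. A test $\psi_n$ has level $\alpha$ if
$\limsup_n\sup_{\Hc_U}\E_V\psi_n\le\alpha$. A lower confidence bound $\wh\nu_n$
has level $\alpha$ if
$\limsup_n\sup_\Hc\Pp_V\{\wh\nu_n>\nu(V)\}\le\alpha$.

\begin{theorem}[Detection boundary for zeros]\label{thm:main}
Let $V_0$ be a smooth field on $\M$ whose zeros are nondegenerate, and let
$U\ne\M$ be an open set containing at least one of them.
\begin{enumerate}
\item[(i)] Let $\psi_n=1$ if Algorithm~\ref{alg} reports a ball inside $U$, and
$\psi_n=0$ otherwise. Let $\wh\nu_n$ be the largest number of disjoint reported
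balls. Both have level zero. There is $C<\infty$ such that, if
$C\eps_n\le\eps\le1$,
\[
 \Pp_{\eps V_0}\{\psi_n=1,\ \wh\nu_n=\nu(V_0)\}\longrightarrow1.
\]
\item[(ii)] Let the errors be conditionally Gaussian, and let $\eps>0$ satisfy
$\eps/\eps_n\to0$. Every test and every lower confidence bound of level
$\alpha$, even if it uses $p$, $\Sigma$, $\eps$ and $V_0$, satisfies
\[
 \limsup_n\E_{\eps V_0}\psi_n\le\alpha,\qquad
 \limsup_n\Pp_{\eps V_0}\bigl[\wh\nu_n>\mathbf 1\{\chi(\M)\ne0\}\bigr]\le\alpha.
\]
\end{enumerate}
\end{theorem}

The bound $\nu(V)\ge\mathbf 1\{\chi(\M)\ne0\}$ holds for every continuous field.
Below $\eps_n$, the data therefore add nothing to what topology says about the
number of zeros. They also cannot confine a zero to any proper subset of $\M$.

Proposition~\ref{prop:curve} also settles the undirected form of the planar
trail problem.

\begin{proposition}\label{prop:trail}
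Observe independent $Z_v\sim N(\mu\mathbf 1\{v\in\pi\},1)$, $v\in\mathbb Z^2$,
with $\mu>0$. Test $\pi=\emptyset$ against the alternative that $\pi$ is a
self-avoiding nearest-neighbor path from $(0,0)$ to $(m,0)$. The minimax sum of
error probabilities tends to $0$ if $\mu\sqrt{\log m}\to\infty$ and to $1$ if
$\mu\sqrt{\log m}\to0$.
\end{proposition}

The first assertion follows from the weighted average of \citet{achz}; the
second is the new part. Our paths are not directed, so the gap for directed
paths is not addressed.

\section*{Concluding remarks}

Certifying a zero amounts to excluding a curve along which the fit is wrong.
This is slightly easier than excluding every point at which it is wrong, and
far harder than estimating an average. The rate \eqref{rate} measures both
differences for every smoothness and every dimension $d\ge2$.

The results concern rates. The constants in Algorithm~\ref{alg} are large, and
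we make no claim about its finite-sample performance. Its validity holds over
all of $\Hc$, while its power is proved for fields with one more derivative.
Sharp constants remain open. So does the case of bundles of rank less than $d$,
whose zero sets have positive dimension and must be removed along membranes.

\appendix
\section*{Supplementary material}

We use the following standard facts about degree \citep{milnor,deimling}. Two
maps $S^{d-1}\to S^{d-1}$ are homotopic if and only if they have the same degree
(Hopf). The indices of a field on $\M$ with isolated zeros sum to $\chi(\M)$
(Poincar\'e--Hopf). The Brouwer degree $\deg(V,D)$ on a bounded open set is
unchanged by homotopies without zeros on $\partial D$ and by removing a closed
set without zeros; if it is nonzero, $V$ has a zero in $D$.

\section{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
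The quantity $nb^d$ is a positive power of $n$. By Bernstein's inequality and a
union bound, with probability tending to one every cube contains $\asymp nb^d$
observations, and the empirical Gram matrices of the rescaled monomials have
eigenvalues bounded above and below. By Assumption~\ref{a:error}, the errors
then contribute at most $C\sqrt{\log n/(nb^d)}\le Cb^{\beta+1}\sqrt{\log n}$ to
every rescaled coefficient, again with probability tending to one. These events
do not involve $V$. On them, for $\beta'\in\{\beta,\beta+1\}$, the rescaled
coefficients of each fit differ from those of the Taylor polynomial of degree
$\lceil\beta'\rceil-1$ by at most
\[
 C\norm V_{\beta'}b^{\beta'}+Cb^{\beta+1}\sqrt{\log n}.
\]

Write $\wt V-V=\sum_Q\phi_Q(\wt V_Q-V)$, where $\wt V_Q$ are the fits and
$\phi_Q$ is the partition of unity. If $V\in\Hc$, each term has $j$th
derivatives $O(b^{\beta-j})$ for $j\le s$, and its $s$th derivatives have
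bounded H\"older seminorm. The supports have bounded overlap, which proves the
first claim. If $\norm V_{\beta+1}\le L'$, then
$\norm{\wt V-V}_\infty\le Cb^{\beta+1}\sqrt{\log n}$. The second claim follows
from $(\beta+1)/(2\beta+2+d)>\beta/(2\beta+d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Given the memberships, the observations are independent, and those in one cell
are identically distributed. Put $r=V-\wt V$, and let $\zeta$ be a summand in
\eqref{sign}. Given $(j,f)$, the two factors in \eqref{sign} are independent
with a common mean $\mu_{j,f}$. Thus $m_Q$ is the average of the numbers
$\mu_{j,f}^2$, and is nonnegative.

In both (i) and (ii), $r$ is bounded. Hence $\zeta$ has a bounded third moment,
and its variance $\sigma^2$ lies between two positive constants. The
Berry--Esseen theorem gives
\begin{equation}\label{be}
 \mu_{j,f}=2\Phi\bigl(\sqrt N\,\E\zeta/\sigma\bigr)-1+O(N^{-1/2}),\qquad
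 \E\zeta=\E\{f(X)r_j(X)\mid X\in Q\},
\end{equation}
where $\Phi$ is the standard normal distribution function.

In case (i), $r$ differs on $Q$ from a polynomial of degree $s$ by at most
$Ch^\beta\le C\eps_n$. For large $C_0$, this polynomial has supremum at least
$cC_0\eps_n$. The Gram matrix of the monomials under the law of $X$ given
$X\in Q$ is bounded below, so $|\E\zeta|\ge cC_0\eps_n$ for some $(j,f)$. Now
use \eqref{be} and $N\eps_n^2\asymp\theta_n/J$. The remainder is polynomially
small and hence negligible. In case (ii), \eqref{be} gives
$m_Q\le C(n^{-2\gamma}+N^{-1})\le n^{-\gamma}$ for large $n$.
\end{proof}

\section{Proofs for Section~\ref{sec:inf}}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $0<\kappa<1/2$ be a small constant. Put $A_{vv}=0$ and
$A_{uv}=c\kappa/(|u-v|\,\ell\sqrt{\log\ell})$, with $c$ an absolute constant
such that each row of $A$ has Euclidean norm at most $\kappa/\ell$. Define
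\[
 S=\ell^{-1}\sum_v\xi_v+\xi^\top A\xi,\qquad
 g_\ell=\tfrac12(\tanh S-\E_0\tanh S),
\]
where $\E_t$ refers to the means $tm_v$. Write $\bar m=\ell^{-1}\sum_vm_v$ and
$e=\E_1S=\bar m+m^\top Am$. The Frobenius norm of $A$ is at most $\kappa$, and
$\norm{Am}_2\le\kappa\bar m$. Expanding $S$ in the centered signs therefore
gives, for $0\le t\le1$,
\begin{equation}\label{sd}
 0\le\E_tS\le e,\qquad
 \operatorname{sd}_t(S)\le1+2\kappa\bar m+\sqrt2\kappa\le2+2\kappa e.
\end{equation}
At $t=0$ the standard deviation is at most $2$, so $\E_0\tanh S\le\tanh2$ by
Jensen's inequality.

By Chebyshev's inequality, $\Pp_1(S<e/2)\le(4/e+4\kappa)^2$. Hence there are
absolute constants $e_0,\kappa_0$ such that $e\ge e_0$ and $\kappa\le\kappa_0$
imply $\E_1\tanh S\ge(1+\tanh2)/2$. In this case
$\E_1g_\ell\ge\theta_0:=(1-\tanh2)/4$.

Suppose now that $e\le e_0$. By \eqref{sd}, $\E_t\tanh'(S)\ge c_2$, where
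$c_2>0$ depends only on $e_0$. Changing $\xi_v$ from $-1$ to $1$ changes $S$ by
$2D_v$, where $D_v=\ell^{-1}+2(A\xi)_v$. Since $|\tanh''|\le1$,
\[
 \frac{\mathrm d}{\mathrm dt}\E_t\tanh S
 \ge\sum_vm_v\,\E_t\{D_v\tanh'(S)-D_v^2\}.
\]
The mean $d_v=\ell^{-1}+2t(Am)_v$ of $D_v$ lies in
$[\ell^{-1},\ell^{-1}+2\kappa]$. Its standard deviation is at most
$2\kappa/\ell\le2\kappa d_v$. The last expectation is therefore at least
$d_v(c_2-C\kappa-C/\ell)$, which exceeds $c_2d_v/2$ for small $\kappa$ and large
$\ell$. Finally $\int_0^1\sum_vm_vd_v\dd t=e$, so
$\E_1g_\ell\ge c_2e/4\ge c_2m^\top Am/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
If $d\ge3$, take $H=h$, $\theta_*=c_1$ and a large $C_0\ge\sqrt J$, and use the
cell signs themselves.

Let $d=2$ and $\theta_*=\theta_0$. Consider a grid of squares, rescaled to side
one, carrying independent signs with nonnegative means. Suppose that every point
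of a curve of diameter at least $2\ell$ is within distance $2$ of a square with
mean at least $\theta$. Replace each $\ell\times\ell$ block by a sign with
conditional mean $g_\ell$. The new signs are independent with nonnegative means.
We claim that, for large $\ell$, every point $x$ of the curve is within $2\ell$
of a block with mean at least
\begin{equation}\label{step}
 \min\{\theta_0,\ c\theta^2\sqrt{\log\ell}\}.
\end{equation}

Follow the curve from $x$ until it first reaches distance $\ell$. Let
$\mathcal S$ be the set of squares with mean at least $\theta$ within distance
$2$ of this piece. Then $|\mathcal S|\ge c\ell$, and $\mathcal S$ lies in at
most $36$ blocks, all within $2\ell$ of $x$. Since the piece is connected, every
element of $\mathcal S$ has at least $cr$ elements within distance $r$, for
$r_0\le r\le\ell/4$ and a large absolute constant $r_0$.

For such a dyadic $r$, partition the lattice into $r\times r$ tiles $G$. Let
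$n_G$ count $\mathcal S\cap G$, and let $n_{G,B}$ count its part in the block
$B$. Then
\[
 cr|\mathcal S|\le\#\{(u,v)\in\mathcal S^2:|u-v|\le r\}
 \le9\sum_Gn_G^2\le324\sum_{G,B}n_{G,B}^2 .
\]
After removing the diagonal, at least $cr\ell$ pairs of distinct elements lie in
a common block and within distance $r$. Multiply by $1/r$ and sum over dyadic
$r$. This shows that the sum of $|u-v|^{-1}$ over distinct pairs in a common
block is at least $c\ell\log\ell$. One block carries a fraction $1/36$ of the
sum, and Lemma~\ref{lem:amp} gives \eqref{step}.

Given $K$, Lemma~\ref{lem:sign}(i) lets us choose $C_0$ so that the cells along
the curve have mean at least $\vartheta_0=K/\sqrt{\log n}$. Put
$\vartheta_i=2^i\vartheta_0$. While $\vartheta_i<\theta_0$, apply the step with
$\ell_i=\lceil\exp(C/\vartheta_i^2)\rceil$, where $C$ is a large absolute
constant. By \eqref{step}, it raises the bias to
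$\min\{\theta_0,\vartheta_{i+1}\}$. The final blocks are the boxes, and
\[
 H/h=\prod_i\ell_i\le\exp(C'/\vartheta_0^2)=n^{C'/K^2}.
\]
This proves (i). Choose $K$ so large that $H\le\sqrt h$ and
$(H/h)^2n^{-\gamma}\to0$. Fair cell signs produce fair box signs. Under the
hypothesis of (ii), the cell signs in a box can be coupled to fair signs except
with probability $(H/h)^2n^{-\gamma}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
Put $\pi_J=\exp(-J\theta_*^2/32)$. By Hoeffding's inequality, a box with mean at
least $\theta_*$ is unflagged with probability at most $\pi_J$, and a box with
mean at most $\theta_*/4$ is flagged with probability at most $\pi_J$. A mark
depends on a $7\times\dots\times7$ array of independent flags. Any set of at
least $q/2$ boxes thus contains at least $q'=q/(2\cdot7^d)$ boxes with
independent marks. Since $n\le e^q$, we can fix $J$ so that
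\begin{equation}\label{peierls}
 n\,3^{dq}\,2^q(7^d\pi_J)^{q'}\longrightarrow0.
\end{equation}
Then take $C_0$ from Proposition~\ref{prop:box}.

(i) Condition on a pilot with $\norm{\wt V}_\beta\le C_1$, and suppose that a
component of $F_n$ has diameter greater than $\delta_n$. It is open, hence path
connected. So it contains a curve that lies in one open unit cube and has
coordinate diameter at least $c\delta_n\ge qH$. This curve is determined by $V$
and $\wt V$, and it meets all boxes of some chain. By
Proposition~\ref{prop:box}(i), each of these boxes is unmarked with probability
at most $\pi_J$. The conditional probability of $\mathcal A_n$ is thus at most
$2^q\pi_J^{q'}\to0$.

Now suppose that all components of $F_n$ have diameter at most $\delta_n$, and
let $B\subset B'$ be a reported pair. Let $D$ be the union of $B$ and the
components that meet $\overline B$. Then $D$ is open and
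$\overline D\subset B'$. Each component is open and is either contained in $D$
or disjoint from it, so $\partial D$ avoids $F_n$. Hence
$\norm{V-\wt V}\le C_0\eps_n<\norm{\wt V}$ on $\partial D$. The linear homotopy
and the absence of zeros of $\wt V$ on $\overline{B'}\setminus B$ give
\[
 \deg(V,D)=\deg(\wt V,D)=\deg(\wt V,B)\ne0.
\]
So $V$ has a zero in $B'$.

(ii) By Lemma~\ref{lem:pilot}, we may assume
$\norm{\wt V-V}_\infty\le n^{-\gamma}\eps_n$. Then $F_n$ is empty, and all
reports are correct by the preceding paragraph. Each chart has at most
$n3^{dq}$ chains, so Proposition~\ref{prop:box}(ii) and \eqref{peierls} show that
$\Pp_V(\mathcal A_n)\to1$. If $\norm V>(C_0+1)\eps_n$ on
$\overline{B'}\setminus B$, then $\norm{\wt V}>C_0\eps_n$ there, and $V$ and
$\wt V$ have the same degree on $\partial B$.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:string}}

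Norms are Euclidean in the chart.

\emph{Step 1: a direction field.} Let $u=V_0/|V_0|$. By nondegeneracy, its $j$th
derivatives are $O(r^{-j})$ at distance $r$ from the zeros. Thus $u$ is
$C/h$-Lipschitz on the boundary of every cube of $S$. Its degree there is the
index of the zero inside, or zero if there is none.

Choose a spanning tree for the face adjacency of the cubes of $S$, rooted at the
cube containing $z_0$. Working from the leaves, alter $u$ on the face between
each cube and its parent so that the degree on the boundary of that cube becomes
zero. To do this, first compose $u$ with a Lipschitz self-map of the face that
fixes its boundary and collapses a central subface to a point. On that subface,
insert a rotated copy of a fixed Lipschitz map that is constant on the boundary
and has the required degree. The required degree is at most $k+1$ in absolute
value, and each face is altered at most once. So the Lipschitz constants remain
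at most $C/h$. Adjacent cubes induce opposite orientations on their common face.
The sum of the degrees is therefore conserved, and the root ends with degree
$\iota$.

By Hopf's theorem, the boundary map extends to a unit field on every cube of
degree zero. The extension can be taken $C/h$-Lipschitz. Indeed, after
rescaling, the possible boundary maps lie in a compact set for the uniform norm.
Take a finite $1/2$-net, fix a Lipschitz extension of each of its elements, and
join any other map to the net across a collar by normalized linear
interpolation. If $\iota\ne0$, use $\varpi\{(x-z_0)/|x-z_0|\}$ on the ball of
radius $h/(8k+8)$ about $z_0$, where $\varpi$ is a fixed smooth map of degree
$\iota$, and fill the rest of the root cube in the same way.

Mollify at scale $ch$, blend with the unmollified field where it is already
smooth, and normalize. This gives a unit field $\wt u$ equal to $u$ outside
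$S^h$, with $j$th derivatives $O(h^{-j})$. If $\iota\ne0$, it is undefined at
$z_0$, and the bound near $z_0$ is $O(|x-z_0|^{-j})$.

\emph{Step 2: random rotations.} For each cube $Q$ meeting $S^{2h}$, let
$\phi_Q$ be a smooth bump at scale $h$, with values in $[0,1]$, equal to one on
$Q$ and supported in its double. Let the $B_Q$ be the principal logarithms of
independent Haar rotations in $SO(d)$. Taking products in a fixed order, put
\[
 v(x)=\Bigl\{\prod_Q\exp\bigl(\phi_Q(x)B_Q\bigr)\Bigr\}\wt u(x).
\]
At each point, a bounded number of factors differ from the identity.

On $S^{2h}$, one factor is Haar and independent of the others. So $v(x)$ is
uniform on the sphere there, with $\E v=0$ and $\E vv^\top=I/d$. At every point,
the law of the product is invariant under orthogonal conjugation. Hence, for any
$K$,
\[
 \E\{e^{K\inner v{\wt u}}v\}=\varkappa(x)\wt u,\qquad
 \varkappa(x)=\E\{e^{K\inner v{\wt u}}\inner v{\wt u}\}.
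\]
With probability at least $c$, all factors are so close to the identity that
$\inner v{\wt u}\ge1/2$. Thus $\varkappa\ge ce^{K/2}/2-1$, and we fix $K$ so that
$\varkappa\ge1$.

\emph{Step 3: the amplitude.} Let $\phi$ be a cutoff with values in $[0,1]$ and
$j$th derivatives $O(h^{-j})$, equal to one on $S^h$ and supported in $S^{2h}$.
Fix $C_2>d\sup|V_0|$, the supremum being over a slightly enlarged fixed ball,
and set
\[
 W=\Bigl[\phi\,\{C_2+d\inner{V_0}v\}
 +(1-\phi)\,|V_0|\,\varkappa^{-1}e^{K\inner v{\wt u}}\Bigr]v .
\]
The bracket is positive, because $\phi=1$ near the zeros of $V_0$. Step~2 gives
$\E W=\phi V_0+(1-\phi)|V_0|u=V_0$. Where all $\phi_Q$ vanish, $v=u$ and
$\varkappa=e^K$, so $W=V_0$.

If $\iota\ne0$, multiply $W$ by a smooth function of $(x-z_0)/h$ that vanishes
to infinite order at $z_0$, is positive elsewhere, and equals one outside the
root cube. The derivative bounds follow from the product and chain rules.
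Property (d) holds because $W(x)$ depends only on the $B_Q$ with
$\phi_Q(x)\ne0$. \qed

\subsection{Proof of Proposition~\ref{prop:curve} for $d\ge3$}

This is a pinned variant of the unpredictable paths of \citet{bpp} and
\citet{hm}. Measure length in units of $h$, and regard $P$ as a subset of
$[0,m]$, where $m=10k/h$. Let $\Gamma$ be the graph over $[0,m]$ of
\[
 y(t)=\sum_{j\ge0}\sum_{i\in\mathbb Z}2^{3j/4}U_{ji}\,(1-|2^{-j}t-i|)_+ .
\]
The $U_{ji}$ are independent and uniform on $[-1,1]^{d-1}$, and only the tents
supported in $[0,m]\setminus P$ are included. The function $y$ vanishes on $P$
and has a bounded Lipschitz constant. The overlap volume is therefore at most
$CO$, where $O$ counts the integers $t\in[0,m]$ with $|y(t)-y'(t)|\le C$.

Fix $y'$ and integers $0\le t_1<\dots<t_l\le m$. Put $t_0=0$ and
$g_i=\min\{t_i-t_{i-1},\operatorname{dist}(t_i,P)\}$. If $g_l\ge4$, some included
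tent with $g_l/4<2^j\le g_l/2$ is at least $1/2$ at $t_l$ and vanishes at all
earlier $t_i$. Condition on all other coefficients, and then repeat with
$t_{l-1},\dots,t_1$. The probability that all $t_i$ are counted is at most
\[
 \prod_{i=1}^lC(1+g_i)^{-3(d-1)/4}.
\]
The exponent is at least $3/2$ in absolute value, so each factor has a bounded
sum over $t_i$. Hence $\E\binom Ol\le C^l$, and $\E(1+x)^O\le2$ for
$x=1/(2C)$. \qed

\subsection{Proof of Proposition~\ref{prop:curve} for $d=2$}

We construct a curve passing within $h$ of two consecutive points $z,z'$ of
$P$. Put $a=\{\log(1/h)\}^{-1/2}$ and $\ell_t=2^{-t}$, and define the integer
$T$ by $h\le a\ell_T<2h$. Then $a^2T\le2$.

\emph{Step 1: the construction.} We need a smooth centered random field
$F:\R^2\to\R^2$ with four properties:
\begin{itemize}
\item its law, as a vector field, is invariant under rigid motions;
\item $F$ and its first two derivatives are bounded by one;
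\item its restrictions to sets at mutual distance at least one are independent;
\item $(F(0),DF(0)e_1)$ has a bounded density on $\R^4$.
\end{itemize}
Keep the points $y$ of a unit Poisson process that have no other point within
distance two, and form the layer $\sum_y\phi(x-y)\{U_y+G_y(x-y)\}$. Here $\phi$
is a smooth radial bump supported in the unit disc and equal to one on the disc
of radius $1/2$. The vectors $U_y$ and matrices $G_y$ are independent and
uniform on their Euclidean unit balls. Add independent layers with weights
$l^{-2}$, $l\ge1$. The index of the first layer having a point within $1/2$ of
the origin is geometric. Given that it equals $l$, the density in question is at
most $Cl^8$, so the unconditional density is bounded. Rescaling space and
amplitude gives all four properties.

Let $\gamma_0$ be a segment of length $100$, with uniform direction and with
center uniform in the disc of radius $200$ about $z$. With independent copies
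$F_t$ of $F$, define
\[
 \gamma_t=\Psi_t(\gamma_{t-1}),\qquad
 \Psi_t(x)=x+a\ell_tF_t(x/\ell_t),\qquad 1\le t\le T.
\]
Let $\mathcal F_t=\sigma(\gamma_0,F_1,\dots,F_t)$. The desired curve is
$\gamma_T$ conditioned on the event $\mathcal G$ that it passes within $h$ of
both $z$ and $z'$.

By invariance, $\gamma_T$ has the law of $g(\gamma^*)$. Here $\gamma^*$ is grown
from a fixed segment centered at the origin, and $g$ is an independent rigid
motion. The point $g^{-1}z$ is uniform in the disc of radius $200$ about the
origin, and $g^{-1}z'$ is uniform on the circle of radius $10$ about it. The
curve $\gamma^*$ lies within distance $51$ of the origin and has diameter at
least $98$. Its $h$-neighborhood thus has area at least $ch$, and every circle
of radius $10$ centered in that neighborhood meets $\gamma^*$. Consequently
\begin{equation}\label{pin}
 \Pp(\mathcal G)\ge ch^2 .
\end{equation}

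\emph{Step 2: deterministic bounds.} Fix $D\ge10$. For small $h$, the following
hold for all $t$.
\begin{enumerate}
\item[(G1)] After step $t$, each point moves by at most $a\ell_t$ in total.
\item[(G2)] The curvature of $\gamma_t$ is at most $Ca/\ell_t$.
\item[(G3)] If two points of $\gamma_t$ are within $D\ell_t$, the arc between
them is at most twice as long as the chord.
\item[(G4)] The length of $\gamma_T$ inside any disc of radius $r$ is at most
$Cr$.
\end{enumerate}
The first follows from $\sum_{i>t}\ell_i\le\ell_t$. Each $\Psi_t$ is a
$(1+Ca)$-bi-Lipschitz diffeomorphism, and the maximal curvatures obey
$\kappa_t\le(1+Ca)\kappa_{t-1}+Ca/\ell_t$. Since $\ell_t$ halves at each step,
(G2) follows. For (G3), apply the induction hypothesis to the two preimages. It
bounds the new arc by $3D\ell_t$. By (G2), the tangent turns by $O(a)$ along
this arc, which restores the factor two.

For (G4), consider an arc of $\gamma_{t-1}$ with length $\Lambda$ and unit
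tangent $e$. Its image has length at most
$\int\{1+a\inner e{DF_te}+a^2\}$. Integrate the middle term by parts and use
(G2). The length is then at most $(1+Ca^2)\Lambda+2a\ell_t$. By (G1) and (G3),
the part of $\gamma_T$ in a disc of radius $\ell_t$ comes from an arc of
$\gamma_t$ of length at most $C\ell_t$. Iterating, with $a^2T\le2$, proves (G4)
for $r\ge\ell_T$. Smaller discs are covered by (G3).

\emph{Step 3: approaching one point.} Fix $K\ge1$. Let $E_t(x)$ be the event
that $\gamma_t$ has a point within $Ka\ell_t$ of $x$. For a line direction
$\varphi$, let $E_t(x,\varphi)$ require in addition that the tangent line at
such a point be within angle $Ka$ of $\varphi$. We claim that, for
$0\le t\le t'\le T$,
\begin{equation}\label{one}
 \Pp\{E_{t'}(x)\mid\mathcal F_t\}\le C2^{t-t'},\qquad
 \Pp\{E_{t'}(x,\varphi)\mid\mathcal F_t\}\le\frac{C2^{t-t'}}{\sqrt{1+t'-t}} .
\end{equation}

We prove the second bound; the first follows by ignoring angles. We may assume
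$t'\ge t+2$. Call a point of $\gamma_{t'}$ good if it satisfies the two
requirements with $K+1$ in place of $K$. On $E_{t'}(x,\varphi)$, (G2) shows that
the good points have length at least $a\ell_{t'}$. They come from points
$y\in\gamma_t$ within $Ca\ell_t$ of $x$, and these have length at most
$Ca\ell_t$ by (G3). Let $\mathcal J(y)$ be the factor by which length at $y$ is
stretched between times $t$ and $t'$. By Markov's inequality, it suffices to
prove
\begin{equation}\label{tilt}
 \E\bigl[\mathcal J(y)\mathbf 1\{\text{the image of $y$ is good}\}
 \mid\mathcal F_t\bigr]\le C(\ell_{t'}/\ell_t)^2(t'-t)^{-1/2}.
\end{equation}

Follow $y$ and its unit tangent through the steps $i=t+1,\dots,t'$. Let $U_i$
and $G_i$ be the value of $F_i$ and its derivative along the tangent at the
current point, written in the current tangent and normal frame. By invariance,
the pairs $(U_i,G_i)$ are independent copies of $(F(0),DF(0)e_1)$. Step $i$
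stretches by $|e_1+aG_i|$ and rotates the frame by $\alpha_i=\arg(e_1+aG_i)$.
Since $\E G_i=0$, we have $\E\mathcal J(y)\le(1+a^2)^T\le C$.

Change measure with density proportional to $\mathcal J(y)$. The pairs remain
independent and identically distributed, with a bounded density and bounded
support. At the cost of a constant factor, we may then replace the first pair by
a uniform pair on $[-1,1]^4$. The final direction does not involve $U_{t+1}$.
The final position is $a\ell_{t+1}U_{t+1}$, in the initial frame, plus terms
that do not involve $U_{t+1}$. Given all other variables, the requirement on
position thus has probability at most $C(\ell_{t'}/\ell_t)^2$.

The variables $\alpha_i/a$ are bounded and have variance at least $c$. Hence
$|\E e^{2\mathrm ij\alpha_i}|\le e^{-cj^2a^2}$ for $|j|\le c/a$. Bounding the
indicator of an interval modulo $\pi$ by a bounded number of Fej\'er kernels, we
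find that the requirement on direction has probability at most
\[
 Ca\sum_{|j|\le c/a}e^{-cj^2a^2(t'-t-1)}
 \le C\{a+(t'-t)^{-1/2}\}\le C(t'-t)^{-1/2}.
\]
This proves \eqref{tilt}, and hence \eqref{one}.

The events are also local. By (G1), a point that ends within $Ka\ell_{t'}$ of
$x$ is within $\ell_i$ of $x$ just before step $i$. So $E_{t'}(x)$ and
$E_{t'}(x,\varphi)$ are determined by $\gamma_t$ and by
\begin{equation}\label{local}
 \text{the restrictions of $\Psi_i$ to the discs $B(x,\ell_i)$, for $t<i\le t'$.}
\end{equation}

\emph{Step 4: approaching many points.} Say that $x$ is \emph{hit} if it is
within $(2R+1)h$ of $\gamma_T$. Let $\mathcal N$ be a deterministic finite set
in a fixed ball. Suppose that its points are at distance at least $4\ell_T$ from
one another and from $z,z'$, and that every disc of radius $r\ge\ell_T$ contains
at most $Cr/\ell_T$ of them. Let $O_{\mathcal N}$ be the number of its points
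that are hit. We claim that
\begin{equation}\label{many}
 \E\Bigl\{\binom{O_{\mathcal N}}l\Bigm|\mathcal G\Bigr\}\le C(C\sqrt T)^l,
 \qquad l\ge1 .
\end{equation}

Fix $A\subset\mathcal N$ with $|A|=l$. Put $x_{-1}=z$ and $x_0=z'$. List $A$ as
$x_1,\dots,x_l$, always choosing a point farthest from those already listed and
breaking ties by a fixed rule. Let $r_j$ be that distance, and call a nearest
earlier point the parent of $x_j$. Let $t_j$ be the least $t\ge0$ with
$4\ell_t\le r_j$, and put $t_{-1}=t_0=0$. The $t_j$ are nondecreasing and at most
$T$, and $4\ell_{t_j}\le r_j\le C\ell_{t_j}$.

Cut the time interval $[t_i,T]$ of each $x_i$ at the times $t_j$ of its children,
taken in order. This gives $2l+2$ \emph{stretches} in all, some possibly of
length zero. Let $\Delta_j$ be the length of the stretch ended by the child
$x_j$.

Suppose that $\mathcal G$ occurs and that all of $A$ is hit. By (G1), every
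$x_i$ is within $Ca\ell_t$ of $\gamma_t$ for every $t$. If $x_j$ is a child of
$x_i$, then $\gamma_{t_j}$ has a chord of length $\asymp\ell_{t_j}$, starting
near $x_i$, whose direction is within $Ca$ of the direction $\varphi_j$ of
$x_j-x_i$. By (G2) and (G3), with $D$ large, the tangent is within $Ca$ of this
chord. Thus, for a large constant $K$, an event occurs at the end of every
stretch: $E_{t_j}(x_i,\varphi_j)$ if the stretch is ended by the child $x_j$,
and $E_T(x_i)$ if it is the last stretch of $x_i$. The event
$E_0(z)\cap E_0(z')$ also occurs, and it has probability at most $Ca^2$.

If $t$ exceeds both $t_i$ and $t_j$, $i\ne j$, then $|x_i-x_j|\ge4\ell_t$. The
data \eqref{local} of different stretches are therefore mutually independent.
Take a stretch with the latest starting time $t$. The events of all other
stretches are determined by $\mathcal F_t$ and their own data after time $t$,
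and the data of the chosen stretch are independent of all this. We may apply
\eqref{one} to it, remove it, and repeat. Since $a2^{-T}<2h$, the result is
\begin{equation}\label{prod}
 \Pp(\mathcal G,\ A\text{ is hit})
 \le C^{l+1}h^2\prod_{j=1}^l\frac{2^{t_j-T}}{\sqrt{1+\Delta_j}} .
\end{equation}

To sum over $A$, first specify the ordered forest of parents and children, which
has two roots and $l$ other vertices. There are at most $4^{l+1}$ choices. Next
specify the $\Delta_j\in\{0,\dots,T\}$, which determine the $t_j$. Finally
specify the points from the roots downward. Given its parent, $x_j$ has at most
$C2^{T-t_j}$ possible positions. The sum of \eqref{prod} over $A$ is thus at most
\[
 C^{l+1}h^2\Bigl\{\sum_{\Delta=0}^T(1+\Delta)^{-1/2}\Bigr\}^l .
\]
Dividing by \eqref{pin} proves \eqref{many}. Since $a\sqrt T\le\sqrt2$, the
binomial expansion gives, for a small $c>0$,
\begin{equation}\label{expN}
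 \E\{\exp(caO_{\mathcal N})\mid\mathcal G\}\le C.
\end{equation}

\emph{Step 5: the overlap.} Let $\Gamma$ be the union of $k$ independent
conditioned curves, one for each consecutive pair in $P$. By H\"older's
inequality, it suffices to treat one curve $\gamma$ of $\Gamma$ and one fixed
curve $\gamma'$ of $\Gamma'$. Place points along $\gamma'$ at arclength spacing
$h$. The overlap volume is at most $Ch^2O$, where $O$ is the number of these
points hit by $\gamma$.

Split the points into $M=\lceil10\ell_T/h\rceil\le21/a$ classes by their index
modulo $M$. Remove from each class the bounded number of points within $4\ell_T$
of $z$ or $z'$. By (G3) and (G4), what remains is a set $\mathcal N$ as in
Step~4. By convexity and \eqref{expN}, for small $\lambda$,
\[
 \E\exp(\lambda a^2O)
 \le\max_{\mathcal N}\E\exp\{\lambda a^2M(O_{\mathcal N}+C)\}\le C .
\]
Since $a^2=\omega_h$, the proof is complete. \qed

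\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $h=\eps_n^{1/\beta}$ and put $\tau=\eps/\eps_n$. Draw $\Gamma$ from
Proposition~\ref{prop:curve}, and let $S$ be the union of the cubes meeting
$\Gamma^{2h}$. It is connected through faces because $\Gamma^{2h}$ is open and
connected. Draw $W$ from Lemma~\ref{lem:string}. Let $\Pi$ be the law of $V+D$,
where $D=\eps(W-V_0)$, extended by zero outside $\Omega$. On $\Omega$ this field
equals $\eps W$, so its zeros are as stated. By property (a),
$\norm D_\beta\le C\eps h^{-\beta}=C\tau$, so $V+D\in\Hc$ for small $\tau$.

Let $\mathcal L$ be the likelihood ratio of the mixture to $\Pp_V$, and let
$(\Gamma',D')$ be an independent copy of $(\Gamma,D)$. For Gaussian errors,
\[
 \E_V\mathcal L^2
 =\E\Bigl\{\int_\M e^{\inner D{\Sigma^{-1}D'}}p\dd\Vol\Bigr\}^n .
\]
The exponent is $O(\eps^2)$. It vanishes outside a set of $O$ cubes determined
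by $\Gamma$ and $\Gamma'$, where
$O\le h^{-d}\Vol(\Gamma^{Rh}\cap\Gamma'^{\,Rh})$ for a constant $R$. Put
$\theta=nh^d\eps^2=\tau^2\theta_n$. Then
\[
 \E_V\mathcal L^2\le
 \E\exp\Bigl\{n\int_\M\inner D{\Sigma^{-1}D'}p\dd\Vol+C\theta\eps^2O\Bigr\}.
\]

Condition on $\Gamma,\Gamma'$ and $D'$. The first term is a sum over $O$ cubes
of variables bounded by $C\theta$. By property (c), all but at most one are
centered. By property (d), they split into a bounded number of classes of
independent variables. The inequalities of H\"older and Hoeffding give
\[
 \E_V\mathcal L^2\le e^{C\theta}\,\E\exp\{C(\theta^2+\theta\eps^2)O\}
 \le e^{C\tau^2}\,\E\exp(C\tau^2\omega_hO),
\]
because $\theta_n^2\asymp\omega_h$ and $\eps^2\le\theta_n$. If
$C\tau^2\le\lambda$, Jensen's inequality and Proposition~\ref{prop:curve} bound
the right side by $e^{C'\tau^2}$. The total variation distance is at most
$\frac12(\E_V\mathcal L^2-1)^{1/2}\le C\tau$.
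\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Theorem~\ref{thm:tube}(i) gives the levels. Around each zero of $V_0$, fix
concentric rational coordinate balls $B\subset B'$ of different radii, with the
zero in $B$ and no other zero in $\overline{B'}$. Choose the outer balls
disjoint, with one inside $U$. The degree on each $\partial B$ is $\pm1$, and
$\norm{V_0}\ge c$ on each $\overline{B'}\setminus B$. If $c\eps>(C_0+1)\eps_n$,
Theorem~\ref{thm:tube}(ii) shows that, with probability tending to one, all
these balls are reported and every reported ball contains a zero.

(ii) Apply Theorem~\ref{thm:lower} with $\Omega=\M$, $V=\eps V_0$ and
$z_0\notin U$. By the Poincar\'e--Hopf theorem, $\iota=\chi(\M)$. The prior is
carried by fields in $\Hc_U$ with at most $\mathbf 1\{\chi(\M)\ne0\}$ zeros, and
its mixture is at total variation distance $o(1)$ from $\Pp_{\eps V_0}$. Both
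bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trail}]
The statistic $\sum_{1\le|v|_\infty\le m}Z_v/|v|_\infty$ has variance
$O(\log m)$. Its mean is zero under the null and at least $\mu\log m$ under every
alternative. This proves the first assertion.

For the second, use Proposition~\ref{prop:curve} with $k=1$ and $h=10/m$. Among
the squares of side $h$ centered on $h\mathbb Z^2$ that meet $\Gamma^{2h}$,
choose a self-avoiding path $\pi$ between the two endpoints. The likelihood
ratio of the resulting mixture has second moment $\E\exp(\mu^2|\pi\cap\pi'|)$.
By Jensen's inequality, this tends to one when $\mu^2\log m\to0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2008)]{achz} Arias-Castro, E., Cand\`es, E.~J.,
Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a
maze. \emph{Ann. Statist.} 36, 1726--1757.
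\bibitem[Benjamini et~al.(1998)]{bpp} Benjamini, I., Pemantle, R. and Peres, Y.
(1998). Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1198--1211.
\bibitem[Chang, Hu and Mostajeran(2026)]{chm} Chang, X., Hu, Q. and Mostajeran,
C. (2026). Sampling design and confidence tubes for integral curves on
Riemannian manifolds. arXiv:2611.00771.
\bibitem[Chang, Jiang and Hu(2026)]{cjh} Chang, X., Jiang, Y. and Hu, Q. (2026).
Riemannian simultaneous inference for tangent vector field regression.
arXiv:2609.21910.
\bibitem[Chatterjee and Zeitouni(2018)]{cz} Chatterjee, S. and Zeitouni, O.
(2018). Thresholds for detecting an anomalous path from noisy environments.
\emph{Ann. Appl. Probab.} 28, 2635--2663.
\bibitem[Chaudhuri and Marron(1999)]{cm} Chaudhuri, P. and Marron, J.~S. (1999).
SiZer for exploration of structures in curves. \emph{J. Amer. Statist. Assoc.}
94, 807--823.
\bibitem[Deimling(1985)]{deimling} Deimling, K. (1985). \emph{Nonlinear
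Functional Analysis}. Springer.
\bibitem[Donoho(1988)]{donoho} Donoho, D.~L. (1988). One-sided inference about
functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\bibitem[D\"umbgen and Spokoiny(2001)]{ds} D\"umbgen, L. and Spokoiny, V.~G.
(2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29,
124--152.
\bibitem[Fasy et~al.(2014)]{fasy} Fasy, B.~T., Lecci, F., Rinaldo, A.,
Wasserman, L., Balakrishnan, S. and Singh, A. (2014). Confidence sets for
persistence diagrams. \emph{Ann. Statist.} 42, 2301--2339.
\bibitem[Franek and Kr\v{c}\'al(2015)]{fk} Franek, P. and Kr\v{c}\'al, M. (2015).
Robust satisfiability of systems of equations. \emph{J. ACM} 62(4).
\bibitem[Genovese et~al.(2016)]{genovese} Genovese, C.~R., Perone-Pacifico, M.,
Verdinelli, I. and Wasserman, L. (2016). Non-parametric inference for density
modes. \emph{J. R. Stat. Soc. B} 78, 99--126.
\bibitem[Gromov(1986)]{gromov} Gromov, M. (1986). \emph{Partial Differential
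Relations}. Springer.
\bibitem[H\"aggstr\"om and Mossel(1998)]{hm} H\"aggstr\"om, O. and Mossel, E.
(1998). Nearest-neighbor walks with low predictability profile and percolation
in $2+\epsilon$ dimensions. \emph{Ann. Probab.} 26, 1212--1231.
\bibitem[Hoffmann and Sbalzarini(2020)]{hs} Hoffmann, K.~B. and Sbalzarini,
I.~F. (2020). A robustness measure for singular point and index estimation in
discretized orientation and vector fields. arXiv:2009.14570.
\bibitem[Jones(1990)]{jones} Jones, P.~W. (1990). Rectifiable sets and the
traveling salesman problem. \emph{Invent. Math.} 102, 1--15.
\bibitem[Koltchinskii et~al.(2007)]{ksc} Koltchinskii, V., Sakhanenko, L. and
Cai, S. (2007). Integral curves of noisy vector fields and statistical problems
in diffusion tensor imaging. \emph{Ann. Statist.} 35, 1576--1607.
\bibitem[Lacoin(2010)]{lacoin} Lacoin, H. (2010). New bounds for the free energy
of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294,
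471--503.
\bibitem[Milnor(1965)]{milnor} Milnor, J. (1965). \emph{Topology from the
Differentiable Viewpoint}. University Press of Virginia.
\bibitem[Stone(1982)]{stone} Stone, C.~J. (1982). Optimal global rates of
convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\end{thebibliography}
\end{document}
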